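# AN INCLUSION–EXCLUSION PROOF OF THE EXISTENCE OF UNITY IN LEHMER'S ψ-PRODUCT RING

Claude

*Autonomous unpublished manuscript*

Let $\psi$ be a commutative and associative partial operation on the positive integers under which each integer has only finitely many factorizations. Assuming also that $\psi(x,y)\ge\max\{x,y\}$, Sitaramaiah showed that the ring of arithmetic functions under $\psi$-convolution has a unity exactly when $\psi(x,k)=k$ is solvable for every $k$, and he gave a recursion for the unity. We write the unity as an alternating sum over sets of idempotents and verify it by a single cancellation. This proves the criterion without the inequality. When the inequality holds, the recursion follows at once.

## 1. INTRODUCTION

Write $Z^+$ for the positive integers and $F$ for the set of all complex-valued functions on $Z^+$. Given a non-empty set $T\subseteq Z^+\times Z^+$ and a map $\psi:T\to Z^+$, put

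$$S_k=\{x\in Z^+:(x,k)\in T,\ \psi(x,k)=k\}.$$

We consider the following postulates.

(I) Every $n\in Z^+$ has only finitely many preimages under $\psi$.

(II) The set $T$ is symmetric, and $\psi(x,y)=\psi(y,x)$ on $T$.

(III) If either of $\psi(x,\psi(y,z))$ and $\psi(\psi(x,y),z)$ is defined, then both are defined and they are equal.

(IV) $S_k$ is non-empty for every $k\in Z^+$.

(V) $\psi(x,y)\ge\max\{x,y\}$ on $T$.

Under (I)–(III), pointwise addition and Lehmer's¹ product

$$(f\,\psi\,h)(n)=\sum_{\psi(x,y)=n}f(x)\,h(y)$$

make $F$ a commutative ring $(F,+,\psi)$, possibly without a unity. Our subject is the main result of Sitaramaiah's article² in the December 1989 issue of the *Indian Journal of Pure and Applied Mathematics*. The other articles in that issue are unrelated to it.

*Theorem A* (Sitaramaiah², Theorems 2.1 and 2.2)—Assume (I)–(III) and (V). Then $(F,+,\psi)$ has a unity if and only if (IV) holds, and in that case the unity is the function determined by the recursion

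$$g(k)=\begin{cases}1-\displaystyle\sum_{x\in S_k,\ x<k}g(x), & k\in S_k,\\[2mm] 0, & k\notin S_k.\end{cases}\tag{1.1}$$

His form of (IV) also asks that $\psi(1,1)=1$, which we shall not need.

The original proof starts from (1.1). It develops a four-part lemma on the sets $S_k$ and shows by induction that a unity must vanish when $k\notin S_k$. It then checks that $g$ is a unity in two cases, one of which needs a second induction. We start instead from a closed formula, whose verification needs no induction, no division into cases and no ordering of the integers. Theorem A is recovered in full in Theorem 2.2, where (V) is used only to obtain (1.1).

The idea behind the formula is classical. It is the expansion of $1-\prod_e(1-e)$ over idempotents $e$, and inclusion–exclusion of this kind gives the Munn–Penrose formula for the identity of the algebra of a finite inverse semigroup (see Munn³ and Drazin⁴). Hewitt and Zuckerman⁵ likewise relate the identity of the $\ell_1$-algebra of a commutative semigroup to finite sets of relative units. In those settings finitely many elements serve the whole semigroup. Here infinitely many may be needed, and we observe that (I) nevertheless makes each coefficient of the expansion a finite sum. There is also a sequel to Sitaramaiah's article by Nicolas and Sitaramaiah⁶. I have not been able to consult it, and so I claim no priority for the removal of (V). No result from any of these papers is used below.

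## 2. MAIN RESULTS

Postulates (I)–(III) are assumed throughout. Put $x\circ y=\psi(x,y)$ for $(x,y)\in T$, and $x\circ y=0$ for all other pairs in $Z^+\cup\{0\}$. By (II) and (III), the operation $\circ$ is commutative and associative. All products and powers of integers below refer to $\circ$. Let

$$E=\{e\in Z^+:e\circ e=e\}=\{k\in Z^+:k\in S_k\}$$

be the set of idempotents, and let $\delta_k$ be the characteristic function of $\{k\}$. Each $S_k$ is finite by (I).

We begin with a standard fact about finite semigroups.

*Lemma 2.1*—If $S_k$ is non-empty, it contains an element of $E$.

PROOF: Let $x\in S_k$. Every power of $x$ lies in the finite set $S_k$, so $x^{i}=x^{i+p}$ for some $i,p\ge1$. From the $i$th onwards the powers repeat with period $p$, and hence $x^{ip}$ is idempotent. ∎

For a finite non-empty set $A\subseteq E$, let $\pi(A)$ be the product of its elements.

*Theorem 2.1*—Assume (I)–(IV). Then the unity of $(F,+,\psi)$ is

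$$g(n)=\sum_{\pi(A)=n}(-1)^{|A|-1},\tag{2.1}$$

where $A$ runs over the finite non-empty subsets of $E$.

PROOF: Fix $k,n\in Z^+$. For a finite set $A\subseteq E$, write $A\circ k=\pi(A)\circ k$ if $A$ is non-empty, and $\emptyset\circ k=k$. If $\pi(A)=n$ or $A\circ k=n$, then $a\circ n=n$ for each $a\in A$, because $a\circ a=a$. Thus $A\subseteq S_n$, and both (2.1) and the sums below are finite.

By Lemma 2.1, choose $e\in E$ with $e\circ k=k$. Inserting $e$ into $A$, or deleting it from $A$, leaves $A\circ k$ unchanged and reverses the parity of $|A|$. The terms of the following sum therefore cancel in pairs:

$$\sum_{A\circ k=n}(-1)^{|A|}=0.$$

The empty set contributes $\delta_k(n)$ to this sum. The non-empty sets, grouped according to $x=\pi(A)$, contribute $-\sum_{x\circ k=n}g(x)$. Hence

$$\sum_{x\circ k=n}g(x)=\delta_k(n).\tag{2.2}$$

Consequently, for every $f\in F$,

$$(g\,\psi\,f)(n)=\sum_{k}f(k)\sum_{x\circ k=n}g(x)=f(n).\qquad ∎$$

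*Theorem 2.2*—Assume (I)–(III). Then $(F,+,\psi)$ has a unity if and only if (IV) holds. If both (IV) and (V) hold, the unity is the function determined by (1.1).

PROOF: Theorem 2.1 shows that (IV) is sufficient. Conversely, if $g$ is a unity, then

$$\sum_{x\in S_k}g(x)=(g\,\psi\,\delta_k)(k)=1,\tag{2.3}$$

so $S_k$ is non-empty.

Now assume (IV) and (V). A non-zero product of idempotents is idempotent, so (2.1) gives $g(k)=0$ when $k\notin S_k$. By (V), every $x\in S_k$ satisfies $x\le x\circ k=k$. Thus for $k\in S_k$, equation (2.3) is the first line of (1.1). So $g$ satisfies the recursion, which has only one solution. ∎

*Remark 2.1*: The first assertion of Theorem 2.2 conflicts with Remark 2.1 of Sitaramaiah², which offers the following example as a ring that satisfies (I)–(III), has every $S_k$ non-empty, and has no unity. The defined products are $\psi(1,2)=\psi(2,1)=1$ and $\psi(k,k)=k$ for $k\ge2$. That ring does in fact have a unity. Its multiplication is

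$$(f\,\psi\,h)(1)=f(1)h(2)+f(2)h(1),\qquad (f\,\psi\,h)(k)=f(k)h(k)\quad(k\ge2).$$

The function with $g(1)=0$ and $g(k)=1$ for $k\ge2$ is therefore a unity, in agreement with (2.1).

*Remark 2.2*: Unlike the criterion and formula (2.1), the recursion (1.1) can fail without (V). Take $T=\{1,2\}^2\cup\{(k,k):k\ge3\}$ and $\psi(x,y)=\min\{x,y\}$, so that (I)–(IV) hold. The recursion gives $g(1)=1$. In (2.1), however, the contributions of $\{1\}$ and $\{1,2\}$ cancel, so the unity vanishes at $1$.

## REFERENCES

1. D. H. Lehmer, *Trans. Amer. Math. Soc.* **33** (1931), 945–957.
2. V. Sitaramaiah, On the existence of unity in Lehmer's ψ-product ring, *Indian J. pure appl. Math.* **20** (1989), 1184–1190.
3. W. D. Munn, *Proc. Cambridge Phil. Soc.* **53** (1957), 5–12.
4. M. P. Drazin, The identity element in inverse semigroup algebras, in *Semigroups and Their Applications* (eds. S. M. Goberstein and P. M. Higgins), Reidel, Dordrecht, 1987.
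5. E. Hewitt and H. S. Zuckerman, *Trans. Amer. Math. Soc.* **83** (1956), 70–97.
6. J.-L. Nicolas and V. Sitaramaiah, Existence of unity in Lehmer's ψ-product ring II, *Indian J. pure appl. Math.* **33** (2002) (cited from memory).
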